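# Exact Performance–Sparsity Tradeoff for a Class of Networked Linear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state variance of identical linear agents coupled over an undirected graph is the sum of a rational function $\phi$ over the nonzero Laplacian eigenvalues. For a fixed feedback gain, we minimize the variance per agent, in the limit of many agents, over all weighted graphs that meet a link budget, a weight budget and the connectivity threshold of the gain. If $\phi''$ is completely monotone, equally weighted random regular graphs are optimal for every sufficiently large integer average degree, and the optimum has a closed form. The condition on $\phi$ is also necessary for this to hold at every weight budget. Under the same condition and with zero threshold, the optimum at large fractional average degrees is attained by joining two regular networks. For integrators we find the exact range: among integer degrees $d\ge3$, random regular graphs are optimal if and only if $d\ge4$ for single integrators, and $d\ge6$ for double integrators.

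## I. Introduction

A designer with a limited number of links wants to know the best achievable disturbance attenuation and a topology that achieves it. Mousavi and Motee [1] showed that, for arbitrary linear nodal dynamics, the steady-state variance of a network equals $\sum_{i\ge2}\phi(\lambda_i)$. For convex $\phi$, Jensen's inequality gave them a lower bound and a performance–sparsity tradeoff. That bound is attained only by complete graphs, so it does not identify the best sparse network.

Scaling laws and graph-theoretic bounds for first- and second-order consensus appear in [2], [3]. Convex methods for weight allocation and for promoting sparsity are developed in [4], [5]. The closest results concern single integrators, whose variance is proportional to the total effective resistance. Yazıcıoğlu, Abbas and Shabbir [6] showed that random regular graphs of large degree are nearly optimal. Johnson and Walters [7] studied the limiting optimum over unweighted graphs and showed that regular graphs can be beaten at average degree three. For the ratio $\lambda_N/\lambda_2$, Srivastava and Trevisan [8] proved a bound for weighted graphs that is sharp to first order as the degree grows.

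Among equally weighted regular graphs, comparison with the regular tree is classical (see, e.g., [9]). The difficulty is to rule out every combination of hubs, irregular degrees and unequal weights. To our knowledge, the exact optimum over weighted graphs was not known at any average degree $d\ge3$, even for single integrators.

In this paper, we find this optimum at all sufficiently large integer average degrees for every agent whose $\phi''$ is completely monotone. Fractional degrees are covered when the connectivity threshold is zero (Theorem 1). The class includes the integrators, harmonic oscillators and platoons of [1]. Outside it, random regular graphs are suboptimal at some weight budget (Theorem 2). For single and double integrators, we determine all integer degrees $d\ge3$ at which they are optimal (Theorem 3).

The proofs are in Appendices A to F. They borrow the use of stationary non-backtracking walks from [10], [11], and a matrix from the theory of graph zeta functions [12]. Complete monotonicity plays a similar role in universally optimal point configurations [13].

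## II. Notations and Preliminaries

Graphs are undirected and simple, with $N$ nodes, $M$ links, weights $w_e>0$ and total weight $W$. Node $v$ has degree $k_v$ and weighted degree $D_v=\sum_{e\ni v}w_e$. The Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$.

A function $g$ is *completely monotone* on $(\alpha,\infty)$ if $(-1)^mg^{(m)}\ge0$ there for all $m\ge0$. By Bernstein's theorem, this holds exactly when $g(\lambda)=\int e^{-t\lambda}\beta(dt)$ for a nonnegative measure $\beta$ on $[0,\infty)$.

The Kesten–McKay measure is
$$\mu_k(dx)=\frac{k\sqrt{4(k-1)-x^2}}{2\pi(k^2-x^2)}\,dx,\qquad |x|\le2\sqrt{k-1}.$$
Its moments count closed walks from a node of the $k$-regular tree. For a uniformly random $k$-regular graph with fixed $k\ge3$, two facts hold in probability as $N\to\infty$:

- The adjacency eigenvalue distribution converges to $\mu_k$ [14].
- All adjacency eigenvalues except the largest have modulus at most $2\sqrt{k-1}+o(1)$ [15].

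Expanding in the off-diagonal part of $\mathbf L$ gives the standard series
$$(e^{-t\mathbf L})_{vv}=\sum_{j\ge0}\frac{t^j}{j!}\sum_{v=v_0,\dots,v_j=v}\ \prod_{i=1}^jw_{v_{i-1}v_i}\ \mathbb E\,e^{-t\sum_is_iD_{v_i}},\tag{1}$$
where $(s_0,\dots,s_j)$ is uniform on the probability simplex. A closed walk is *tree-like* if it lifts to a closed walk in the universal covering tree. All terms of (1) are nonnegative. Keeping only tree-like walks therefore gives a lower bound, namely the heat kernel of that tree.

## III. Problem Statement

As in [1], consider identical agents
$$\dot x_i=\mathbf Ax_i+\mathbf Bu_i+\mathbf E\xi_i,\qquad y_i=\mathbf Hx_i+\sigma\eta_i,\qquad z_i=\mathbf Cx_i,$$
with independent white noises $\xi_i,\eta_i$ and the control law $u_i=-\mathbf K\sum_jw_{ij}(y_i-y_j)$. The gain $\mathbf K$ is fixed and has a finite connectivity threshold $\tilde\lambda\ge0$, so $\mathbf A-\lambda\mathbf{BKH}$ is Hurwitz for all $\lambda>\tilde\lambda$.

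If $\lambda_2>\tilde\lambda$, the steady-state variance of the outputs about their average is
$$\rho(\mathbf L)=\sum_{i=2}^N\phi(\lambda_i),$$
where the performance function $\phi$ is rational and has no pole in $(\tilde\lambda,\infty)$ [1, Theorems 1 and 4].

Given budgets $\bar d$ and $\bar\lambda>\tilde\lambda$, call a graph *admissible* if
$$M\le\bar dN/2,\qquad W=\bar\lambda N/2,\qquad\lambda_2>\tilde\lambda.$$
The *research problem* is to evaluate
$$\rho^\star(\bar d,\bar\lambda):=\liminf_{N\to\infty}\ \inf_{\text{admissible}}\ \frac{\rho(\mathbf L)}N$$
and to find graphs that attain it. For convex $\phi$, [1, Theorem 12] gives $\rho^\star\ge\phi(\bar\lambda)$. Since $\operatorname{Tr}\mathbf L=\bar\lambda N$, an affine term in $\phi$ has no effect on which graphs are optimal.

## IV. Exact Tradeoff for General Nodal Dynamics

A random $k$-regular graph with all weights equal to $D/k$ has limiting variance per agent
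$$\Phi_k(D):=\int\phi\big(D(1-x/k)\big)\,\mu_k(dx),$$
provided that $D(1-2\sqrt{k-1}/k)>\tilde\lambda$. Partial fractions give $\Phi_k$ in closed form, through
$$\int\frac{\mu_k(dx)}{z-x}=\frac{2(k-1)}{(k-2)z+k\sqrt{z^2-4(k-1)}}.\tag{2}$$
Write $\bar d=d+\theta$ with $d$ an integer and $0\le\theta<1$. Define
$$\Psi(\bar d,\bar\lambda):=\inf\big\{(1-\theta)\Phi_d(D')+\theta\,\Phi_{d+1}(D''):\ (1-\theta)D'+\theta D''=\bar\lambda\big\},$$
over the pairs for which both terms are defined. In particular, $\Psi(d,\bar\lambda)=\Phi_d(\bar\lambda)$.

**Theorem 1.** *Suppose that $\phi''$ is completely monotone on $(\tilde\lambda,\infty)$, and fix $\lambda_0>\tilde\lambda$. There is a number $d_0$ such that the following hold for all $\bar\lambda\ge\lambda_0$ and all real $\bar d\ge d_0$.*

*(i) $\rho^\star(\bar d,\bar\lambda)\ge\Psi(\bar d,\bar\lambda)$.*

*(ii) Equality holds if $\bar d$ is an integer, and equally weighted random regular graphs attain it. If $\tilde\lambda=0$, equality also holds for fractional $\bar d$. It is then attained by two random regular networks of degrees $d$ and $d+1$, joined by $o(N)$ links.*

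*(iii) If $\phi$ is not affine, then in any sequence of admissible graphs with $N\to\infty$ and $\rho/N\to\Psi$, only $o(N)$ links join nodes of different degrees.*

Taking $\bar\lambda=\bar d=d$ shows that, for large integer $d$, random regular graphs are also optimal among admissible unweighted graphs with $dN/2$ links. Part (iii) shows that optimality forces a network-of-networks structure at fractional degrees.

The next result gives the converse.

**Theorem 2.** *Let $\phi$ be any performance function and let $\bar\lambda>\tilde\lambda$. If $(-1)^m\phi^{(m)}(\bar\lambda)<0$ for some $m\ge2$, then $\rho^\star(d,\bar\lambda)<\Phi_d(\bar\lambda)$ for all sufficiently large integers $d$. For $m\ge3$, planting cycles of length $m$ gives an improvement.*

**Corollary 1.** *The function $\phi''$ is completely monotone on $(\tilde\lambda,\infty)$ if and only if, for each $\bar\lambda>\tilde\lambda$, we have $\rho^\star(d,\bar\lambda)=\Phi_d(\bar\lambda)$ for all sufficiently large integers $d$.*

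## V. Sharp Degree Thresholds for Integrators

Up to constant factors, single and double integrators have $\phi=\lambda^{-1}$ and $\phi=\lambda^{-2}$ [1, Example 1].

**Theorem 3.** *Let $d\ge3$ be an integer and let $\bar\lambda>0$.*

*(i) For $\phi(\lambda)=\lambda^{-1}$, the identity*
$$\rho^\star(d,\bar\lambda)=\Phi_d(\bar\lambda)=\frac{d-1}{(d-2)\,\bar\lambda}$$
*holds if and only if $d\ge4$.*

*(ii) For $\phi(\lambda)=\lambda^{-2}$, the identity*
$$\rho^\star(d,\bar\lambda)=\Phi_d(\bar\lambda)=\frac{(d-1)(d^2-2d+2)}{(d-2)^3\,\bar\lambda^2}$$
*holds if and only if $d\ge6$.*

*Remark 1.* The average effective resistance between distinct nodes is $\frac2{N-1}\sum_{i\ge2}\lambda_i^{-1}$. Part (i) with $\bar\lambda=d$ therefore solves the problem studied in [7] at every integer average degree $d\ge4$. The least limiting average resistance is $2(d-1)/(d(d-2))$.

## VI. Examples

*Example 1.* Positive combinations of products of factors $(\lambda-\alpha)^{-1}$ with $\alpha\le\tilde\lambda$ are completely monotone. Theorem 1 thus covers the first- and second-order agents, triple integrators, harmonic oscillators and platoons of [1, Examples 1, 3, 4, 5].

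*Example 2.* Complex poles are allowed. The observer-based performance function in [1, Example 2] equals
$$\frac32+\frac1{2\lambda^2}+\frac2\lambda+\frac{3-\lambda}{2(3\lambda^2+1)}.$$
Its nonconstant part is the Laplace transform of $\frac t2+2+\frac{\sqrt3}2\sin\frac t{\sqrt3}-\frac16\cos\frac t{\sqrt3}$, which is positive. Hence Theorem 1 applies.

*Example 3.* Convexity and monotonicity do not suffice. Take $\mathbf A=-\mathbf I_2$, $\mathbf B=\mathbf H=\mathbf I_2$, $\mathbf E=e_1$, $\mathbf C=\operatorname{diag}(0.6,1)$, $\sigma=0$ and $\mathbf K=\left[\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right]$. Then $\tilde\lambda=0$ and
$$4\phi(\lambda)=\frac{1.72}{1+\lambda}-\frac2{(1+\lambda)^2}+\frac1{(1+\lambda)^3}.$$
This function is strictly convex and strictly decreasing, but $\phi^{(6)}(3)<0$. At $\bar\lambda=3$ and large degree, planting hexagons improves on random regular graphs.

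## VII. Conclusion and Discussion

We have found the exact tradeoff at large integer degrees for agents with completely monotone $\phi''$, and shown that this is the largest class for which random regular graphs are eventually optimal at every weight budget. Three limitations remain.

*(i)* The number $d_0$ in Theorem 1 is not optimized. Sharp degree thresholds are proved only for integer degrees and the two models of Theorem 3.

*(ii)* For $\tilde\lambda>0$ and fractional $\bar d$, we prove only the lower bound, because two weakly joined networks violate $\lambda_2>\tilde\lambda$.

*(iii)* Below the thresholds of Theorem 3, we beat regular graphs but do not identify the optimum.

## Appendix A: Constructions

By [14], [15], we have $\rho^\star(d,\bar\lambda)\le\Phi_d(\bar\lambda)$ whenever the right side is defined.

Now let $\tilde\lambda=0$. Take two sequences of equally weighted modules, each random regular or, when $\phi=\lambda^{-p}$, possibly a star. Let their limiting average degrees be $d_1$ and $d_2\ge d_1+1$, their mean weighted degrees $D',D''$, and their limiting variances per agent $\rho_1,\rho_2$. We claim that, for $0<\theta<1$,
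$$\rho^\star\big((1-\theta)d_1+\theta d_2,\ (1-\theta)D'+\theta D''\big)\le(1-\theta)\rho_1+\theta\rho_2.\tag{3}$$

Give the second module a fraction $\theta-3\epsilon$ of the nodes. Join the modules by a matching of $\lfloor\epsilon N\rfloor$ links of weight $\epsilon$. The link budget then holds for large $N$.

The nonzero eigenvalues of the modules exceed some constant $g>0$. Write $x\perp\mathbf 1$ as $\bar x+x'$, where $\bar x$ consists of the module averages. If $J$ is the difference of those averages, then $\|\bar x\|^2\le NJ^2$ and
$$x^T\mathbf Lx\ge(g-2\epsilon)\|x'\|^2+\tfrac12\epsilon\lfloor\epsilon N\rfloor J^2.$$
Thus $\lambda_2$ is bounded below independently of $N$, and $\phi(\lambda_2)/N\to0$. The matching moves every eigenvalue by at most $2\epsilon$. Rescale the weights by $1+O(\epsilon)$ to meet the weight budget. Letting $N\to\infty$ and then $\epsilon\to0$ proves (3).

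Consequently, Theorem 1(ii) follows from Theorem 1(i).

## Appendix B: Proof of Theorem 1

The case of affine $\phi$ is immediate, so assume $\phi''\not\equiv0$. Then $\phi''>0$.

**Step 1: Normalization.** Fix $\delta\in(0,1/4]$ with $(1-3\delta)\lambda_0>\tilde\lambda$. Because $\phi$ is rational, the ratio $\phi''((1-3\delta)\bar\lambda)/\phi''(2\bar\lambda)$ is bounded for $\bar\lambda\ge\lambda_0$. Below, the positive constants $c,C$ depend only on $\delta$ and this bound, and $d=\lfloor\bar d\rfloor$ is large in terms of them.

Rescale the weights and $\phi$ so that $\bar\lambda=1$ and $\phi''(2)=1$. Subtract an affine function so that $\phi(1)=\phi'(1)=0$. Write $\phi''=\int e^{-t\lambda}\beta(dt)$, and define $f=f_T$ by
$$f(1)=f'(1)=0,\qquad f''(\lambda)=\int_{[0,T]}e^{-t\lambda}\beta(dt).$$
Take $T$ large enough that $f''\ge1/2$ on $[0,2]$.

The function $f$ is entire, and $f\le\phi$ on $(\tilde\lambda,\infty)$. On the complex disc $|\lambda-1|\le3\delta$, we have $|f|\le C$, and $f_T\to\phi$ uniformly as $T\to\infty$. For admissible graphs,
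$$\rho(\mathbf L)\ge\operatorname{Tr}f(\mathbf L)-f(0).\tag{4}$$
Until the end of Step 6, $\Phi_k$ is formed with $f$ in place of $\phi$.

**Step 2: Expansion over plane trees.** Recording the distance from the starting point in the covering tree turns a tree-like walk of length $2n$ into the contour of a rooted plane tree $\tau$ with $n$ edges. There are at most $4^n$ such trees. The walks of shape $\tau$ correspond bijectively to homomorphisms $i\mapsto v_i$ from $\tau$ to the graph in which no vertex has the same image as its grandparent. Call these maps *proper*.

Number the vertices of $\tau$ by $0,\dots,n$, with root $0$. Let $c_i$ be the number of children of $i$, and let $e_i$ be the image of the edge from $i$ to its parent. Integrating (1) gives
$$\operatorname{Tr}f(\mathbf L)\ge\sum_vf(D_v)+Z_1+\sum_{\tau:\,n\ge2}\int_{[0,T]}\frac{t^{2n-2}}{(2n)!}\,\mathbb EZ_\tau\ \beta(dt),\tag{5}$$
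where
$$Z_1=\sum_{e=uv}w_e^2\int_0^1f''\big(sD_u+(1-s)D_v\big)ds,\qquad Z_\tau=\sum_{\text{proper}}\prod_{i=1}^nw_{e_i}^2\ e^{-t\sum_is_iD_{v_i}}.$$
The expectation is over the fractions of time $s_0,\dots,s_n$ spent at the vertices of $\tau$.

On the $k$-regular tree with weights $D/k$, the contribution of one root to $Z_\tau$ is
$$z_\tau(k,D)=k^{c_0}(k-1)^{n-c_0}(D/k)^{2n}e^{-tD}.$$
Summing over all shapes gives $\Phi_k(D)=F(D,1/k)$, where
$$F(D,y)=\sum_\tau y^n(1-y)^{n-c_0}\frac{D^{2n}f^{(2n)}(D)}{(2n)!}=f(D)+\tfrac12yD^2f''(D)+O(y^2).\tag{6}$$
By Cauchy's estimates, $F$ is analytic and bounded by $C$ for $|D-1|\le2\delta$ and $|y|\le c$.

**Step 3: Multipliers.** Put $a=f''(1)/2$. For small real $\kappa$ and $y$, the function $F(D,y)+\kappa(D-1)$ is uniformly strongly convex on $|D-1|\le\delta$. By the implicit function theorem, its minimizer $D(\kappa,y)$ and its minimum $m(\kappa,y)$ are analytic, and
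$$D=1+O(|\kappa|+|y|),\qquad\partial_\kappa D\le-c,\qquad m=ay+O(\kappa^2+y^2).$$
Write $D^\circ_k=D(\kappa,1/k)$ and $m_k=m(\kappa,1/k)$. Choose $\kappa=O(1/d)$ so that $(1-\theta)D^\circ_d+\theta D^\circ_{d+1}=1$.

On $[d/2,2d]$, the second derivative of $m_k$ in $k$ is $2a/k^3+O(d^{-4})$, which is positive. Set
$$\nu=m_d-m_{d+1}=\frac a{d^2}+O(d^{-3}),\qquad\gamma=m_d+\nu d=\frac{2a}d+O(d^{-2}),$$
and let $\Lambda(k,D)=\kappa(D-1)+\nu k-\gamma$. Convexity gives $m_k+\nu k\ge\gamma$ for *integers* $k\in[d/2,2d]$. For these $k$ and for $|D-1|\le\delta$, it follows that
$$\Phi_k(D)+\Lambda(k,D)\ge c\,(D-D_k^\circ)^2.\tag{7}$$

**Step 4: A measure of irregularity.** Call a node *moderate* if $|D_v-1|\le\delta$. Call it *good* if it is moderate and $d/2\le k_v\le2d$, and *bad* otherwise.

Put $b_v=D_v-D^\circ_{k_v}$ at good nodes, and $b_v=D_v-1$ at the other moderate nodes. At a good node, let $\zeta_{v,e}=k_vw_e/D_v-1$, so that $\sum_{e\ni v}\zeta_{v,e}=0$. With $q(x)=\min(x^2,|x|)$, define
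$$\mathcal D=\sum_{v\text{ bad}}k_v+\sum_{v\text{ good}}\Big(d\,b_v^2+\sum_{e\ni v}q(\zeta_{v,e})\Big).$$

A link $e=uv$ is *good* if both ends are good and $|\zeta_{u,e}|,|\zeta_{v,e}|\le1/2$. Set $\Delta_e=|\log(k_u/k_v)|+|D_u-D_v|$ on good links, and $\Delta_e=1$ on the others. We claim that
$$\sum_e\Delta_e^2\le C\mathcal D.\tag{8}$$

At most $4\mathcal D$ links are not good. On a good link, expressing $w_e$ from each end gives
$$|\log(k_u/k_v)|\le C\big(|D_u-D_v|+|\zeta_{u,e}|+|\zeta_{v,e}|\big).$$
Smoothness of $D(\kappa,y)$ gives
$$|D_u-D_v|\le|b_u|+|b_v|+(C/d)\Delta_e.\tag{9}$$
For large $d$, these imply $\Delta_e\le C(|b_u|+|b_v|+|\zeta_{u,e}|+|\zeta_{v,e}|)$. Squaring and summing proves (8). Inequality (9) also holds on every other link with two moderate ends, since $D_k^\circ=1+O(1/d)$.

The following lemma is proved in Appendix C.

**Lemma 1.** *For $n\ge2$, $t\ge0$ and every probability vector $s$,*
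$$Z_\tau\ge\sum_{v\text{ good}}z_\tau(k_v,D_v)-C^nd^{-n-1}(1+t)^2e^{-t(1-\delta)}\,\mathcal D.$$

We have $t^{2n-2}/(2n)!\le\delta^{2-2n}e^{\delta t}$ and $\int(1+t)^2e^{-t(1-2\delta)}\beta(dt)\le C$. Summing a geometric series shows that the last term of (5) is at least
$$\sum_{v\text{ good}}\Big(\Phi_{k_v}(D_v)-f(D_v)-\frac{D_v^2f''(D_v)}{2k_v}\Big)-\frac{C\mathcal D}{d^3}.\tag{10}$$

**Step 5: Walks of length two.** Let $h(w)=w^2$ on $[0,8/d]$, continued by its tangent line. Then $h$ is convex and $h(w)\le\min(w^2,16w/d)$.

In $Z_1$, replace $w_e^2$ by $h(w_e)$ and discard the links with a non-moderate end. The trapezoidal rule on the remaining links gives
$$Z_1\ge\sum_{v\text{ mod.}}\frac{f''(D_v)}2\sum_{e\ni v}h(w_e)-\frac Cd\sum_{v\text{ not mod.}}D_v-\frac Cd\sum_{\substack{e=uv\\u,v\text{ mod.}}}w_e(D_u-D_v)^2.\tag{11}$$
At a moderate node, $w_e\le D_v\le2$. By (8) and (9), the last subtracted term is therefore at most $(C/d)\sum b_v^2+C\mathcal D/d^3$.

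**Step 6: Collecting terms.** Add $\sum_v\Lambda(k_v,D_v)$ to (5), insert (10) and (11), and collect the terms belonging to each node. Write $k,D,b$ for $k_v,D_v,b_v$.

*Non-moderate nodes.* Convexity gives $f(D)\ge c(1+D)$. The contribution $f(D)+\Lambda-CD/d$ is thus at least $ck/d^2$.

*Moderate bad nodes.* Jensen's inequality gives
$$\sum_{e\ni v}h(w_e)\ge kh(D/k)\ge D^2/\max(k,d/4).$$
Also, $D^2f''(D)/2\ge a-C|b|$. With $r=k/d$, the contribution is at least
$$cb^2-\frac{C|b|}d+\frac ad\Big(\frac1{\max(r,1/4)}+r-2\Big)-\frac{C(1+r)}{d^2}.$$
The bracket is at least $(1+r)/6$ for $r\notin[1/2,2]$. Hence the contribution is at least $cb^2+ck/d^2$.

*Good nodes.* Let $\bar w=D/k$, so that $2\bar w\le8/d$. By convexity,
$$h\big(\bar w(1+\zeta)\big)\ge\bar w^2\big(1+2\zeta+q(\zeta)\big)\qquad(\zeta\ge-1).$$
Therefore $\sum_{e\ni v}h(w_e)\ge D^2/k+cd^{-2}\sum_{e\ni v}q(\zeta_{v,e})$. By (7), the contribution is at least $cb^2+cd^{-2}\sum_{e\ni v}q(\zeta_{v,e})$.

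For large $d$, these gains absorb the remaining errors $(C/d)\sum b_v^2+C\mathcal D/d^3$. Using $\sum D_v=N$, $\sum k_v\le\bar dN$ and $\nu>0$, we obtain
$$\operatorname{Tr}f(\mathbf L)\ge N(\gamma-\nu\bar d)+c\,\mathcal D/d^2.$$
The choice of multipliers gives
$$\gamma-\nu\bar d=(1-\theta)\Phi_d(D^\circ_d)+\theta\,\Phi_{d+1}(D^\circ_{d+1}).$$
The pair $(D_d^\circ,D_{d+1}^\circ)$ is feasible in the definition of $\Psi$. This quantity is thus at least $\Psi-\epsilon_T$, where $\Psi$ is formed with $\phi$ and $\epsilon_T=\sup_{|\lambda-1|\le3\delta}|\phi-f_T|$. By (4) and (8),
$$\rho(\mathbf L)\ge N(\Psi-\epsilon_T)-f_T(0)+cd^{-2}\sum_e\Delta_e^2.$$

Letting $N\to\infty$ and then $T\to\infty$ proves (i). The numbers $\Delta_e$ do not depend on $T$, and $\Delta_e\ge c/d$ whenever the ends of $e$ have different degrees. The same limits therefore prove (iii). ∎

## Appendix C: Proof of Lemma 1

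Define a measure $Q$ on homomorphisms from $\tau$ to the graph as follows. The root is mapped to $v$ with mass $k_v$. Its children are mapped to independent uniform neighbors of $v$. Every other vertex is mapped to a uniform neighbor of its parent's image, excluding its grandparent's image. At a node of degree one, the exclusion is waived.

The mass of an allowed path from the root is the product of $1/\max(k_v-1,1)$ over its interior nodes. This is invariant under reversal. Hence the law of $(v_0,v_i)$ is symmetric, and each $e_i$ has the counting measure on directed links as its law.

Put $(\hat k,\hat D)=(k_v,D_v)$ at good nodes and $(\hat k,\hat D)=(d,1)$ at bad nodes. For $i\ge1$, define
$$R(v)=z_\tau(\hat k,\hat D)/\hat k,\qquad g_i(v)=c_i\log(\hat k-1)+2\log(\hat D/\hat k)-ts_i\hat D.$$
Then $R\le R_*:=C^nd^{-n-1}e^{-t(1-\delta)}$. Let $\zeta_i=\zeta_{v_i,e_i}$ if $v_i$ is good and this number has modulus at most $1/2$. Let $\zeta_i=0$ otherwise.

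A map in the support of $Q$ that uses only good links is proper. Its term in $Z_\tau$ equals its $Q$-mass times $R(v_0)e^Y$, where
$$Y=\sum_{i=1}^n\big[g_i(v_i)-g_i(v_0)+2\log(1+\zeta_i)\big].$$

Set $S=\sum_i(\Delta_{e_i}+|\zeta_i|)$. By (8), $\int S^2dQ\le Cn^2\mathcal D$. Across a link $e$, both $g_i$ and $\log R$ change by at most $C(n+t)\Delta_e$. Therefore
$$|g_i(v_i)-g_i(v_0)|\le C(n+t)S,\qquad|R(v_i)-R(v_0)|\le C(n+t)R_*S.\tag{12}$$
Call a quantity *negligible* if its modulus is at most $C^n(1+t)^2R_*\mathcal D$.

If a map uses a link that is not good, then $S\ge1$, so $|1+Y|\le Cn(n+t)S^2$. Since $e^Y\ge1+Y$, we obtain
$$Z_\tau\ge\int R(v_0)(1+Y)\,dQ$$
up to a negligible error. The constant term is $\sum_vk_vR(v)\ge\sum_{v\text{ good}}z_\tau(k_v,D_v)$. It remains to show that the terms of $Y$ are negligible.

By symmetry,
$$\int R(v_0)\big[g_i(v_i)-g_i(v_0)\big]dQ=-\frac12\int\big[R(v_i)-R(v_0)\big]\big[g_i(v_i)-g_i(v_0)\big]dQ,$$
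which is negligible by (12).

Next, $|\log(1+\zeta_i)-\zeta_i|\le\zeta_i^2$. Together with (12), this shows that $\int R(v_0)\log(1+\zeta_i)\,dQ$ differs negligibly from
$$\int R(v_i)\zeta_i\,dQ=-\sum_{v\text{ good}}R(v)\sum_{e\ni v:\ |\zeta_{v,e}|>1/2}\zeta_{v,e}.$$
Here we used $\sum_{e\ni v}\zeta_{v,e}=0$. The last expression has modulus at most $2R_*\mathcal D$. ∎

## Appendix D: Proof of Theorem 2

For large $d$, Taylor expansion shows that (6) holds for $\phi$ at $D=\bar\lambda$, with no sign assumption. If $\phi''(\bar\lambda)<0$, it gives $\rho^\star(d,\bar\lambda)\le\Phi_{d-1}(\bar\lambda)<\Phi_d(\bar\lambda)$ for large $d$.

Let $m\ge3$, and let $N$ be a multiple of $2m$. Superpose $N/m$ disjoint $m$-cycles and a random $(d-2)$-regular graph. Give every link weight $\bar\lambda/d$, adding the weights of coinciding links. By [15], all nonzero Laplacian eigenvalues are $\bar\lambda+O(d^{-1/2})$ with probability tending to one. The graph is then admissible for large $d$.

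In the configuration model, an exploration of bounded size meets a previously visited cycle through a new random link with probability $O(1/N)$. The graphs therefore converge locally to the Cayley graph of $\mathbb Z_m*\mathbb Z_2^{*(d-2)}$. Its adjacency operator is a sum of two operators, of norms at most $2$ and $2\sqrt d$.

Let $n_j$ count the closed walks of length $j$ from the identity that are not tree-like. Then $n_j=0$ for $j<m$, and $n_m=2$. Each such walk takes at least $m$ steps along cycles, so
$$n_j\le\sum_{i\ge m}\binom ji2^i(2\sqrt d)^{j-i}\le4^jd^{(j-m)/2}.$$
The limiting variance per agent minus $\Phi_d(\bar\lambda)$ is thus
$$\sum_{j\ge m}\frac{\phi^{(j)}(\bar\lambda)}{j!}\Big(-\frac{\bar\lambda}d\Big)^jn_j=\Big(\frac{\bar\lambda}d\Big)^m\Big(\frac{2(-1)^m\phi^{(m)}(\bar\lambda)}{m!}+O(d^{-1/2})\Big).$$
This is negative for large $d$. ∎

## Appendix E: Proof of Theorem 3

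Let $\phi=\lambda^{-p}$ with $p\in\{1,2\}$, and scale to $\bar\lambda=1$. The stated values of $\Phi_d$ follow from (2) and its derivative at $z=d$.

**Failure below the thresholds.** An equally weighted star with mean weighted degree $D$ has limiting variance $2^p/D^p$ per agent. Combine it with a $k$-regular module in (3). Optimizing the division of weight gives
$$\rho^\star(d,1)\le\Big(\tfrac{k-d}{k-2}\,2^{p/(p+1)}+\tfrac{d-2}{k-2}\,\Phi_k(1)^{1/(p+1)}\Big)^{p+1}.$$

| $p$ | $d$ | $k$ | upper bound | $\Phi_d(1)$ |
|---|---|---|---|---|
| 1 | 3 | 4 | 1.75 | 2 |
| 2 | 3 | 6 | 3.43 | 10 |
| 2 | 4 | 6 | 2.91 | 3.75 |
| 2 | 5 | 6 | 2.45 | $68/27>2.51$ |

It remains to prove the lower bound in all other cases.

**Step 1: Identities on the covering tree.** Fix $\varepsilon>0$. Let $G=(\widetilde{\mathbf L}+\varepsilon)^{-1}$, where $\widetilde{\mathbf L}$ is the Laplacian of the universal cover. Its diagonal entries, and its entries on links, depend only on the projections to the graph. Integrating (1) gives
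$$\rho(\mathbf L)\ge\sum_v(G^p)_{vv}-\varepsilon^{-p},\tag{13}$$
with one lift of each node in the sum.

Put $x_v=G_{vv}$ and $\bar x=\frac1N\sum x_v$. If $\bar x>2$, the sum in (13) already exceeds $N\Phi_d(1)$, because $(G^2)_{vv}\ge x_v^2$. So assume $\bar x\le2$.

For a link $e=uv$ of weight $w$, let $g=G_{uv}$ and define
$$s=w(x_u-g),\qquad s'=w(x_v-g),\qquad\ell=s+s'.$$
We call $s$ and $s'$ the *shares* of the link at $u$ and $v$. The maximum principle gives $g,s,s'>0$.

The diagonal of $(\widetilde{\mathbf L}+\varepsilon)G=I$ says that the shares at $v$ sum to $1-\varepsilon x_v$. This gives a version of Foster's identity,
$$\sum_e\ell_e=N(1-\varepsilon\bar x).\tag{14}$$
On a tree, the Schur complement onto $\{u,v\}$ has off-diagonal entry $-w$. Hence $g=w(x_ux_v-g^2)$, which rearranges to $wg(1-\ell)=ss'$. In particular, $\ell<1$. Substitution gives
$$P_e:=w(sx_u+s'x_v)=\ell^2-ss'\,\frac{2-3\ell}{1-\ell},\qquad\frac{2r_e}{1+r_e}=\frac{2ss'}{1-\ell+2ss'},\tag{15}$$
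where $r_e=g^2/(x_ux_v)$.

**Step 2: Two Cauchy–Schwarz inequalities.** Put
$$U=\frac1N\sum_e\sqrt{P_e},\qquad V=\frac1N\sum_e\frac{2r_e}{1+r_e}.$$
We have $\sum_eP_e/w_e=\sum_vx_v(1-\varepsilon x_v)\le N\bar x$ and $\sum_ew_e=N/2$. Therefore
$$\bar x\ge2U^2.\tag{16}$$

Green's functions on a tree are multiplicative along paths, so $G_{uv}^2=x_ux_v\prod r_e$, with the product taken along the path from $u$ to $v$. Let $\mathcal K_{uv}$ be the sum of $\prod r_e$ over non-backtracking walks from $u$ to $v$ in the finite graph. These sums converge because $G$ is bounded, and $\sum_v(G^2)_{vv}=x^T\mathcal Kx$.

The inverse of $\mathcal K$ is the matrix (compare [12])
$$\mathcal Q=I+\sum_{e=uv}\frac{r_e}{1-r_e^2}\begin{bmatrix}r_e&-1\\-1&r_e\end{bmatrix}_{\{u,v\}}.$$
To check this, apply the lift of $\mathcal Q$ to the path product from a fixed root. Each link leading away from the root contributes zero, and the link toward the root cancels the identity term. The result is the indicator of the root. Summing over fibers gives $\mathcal{QK}=I$.

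Thus $\mathcal Q$ is symmetric, has nonpositive off-diagonal entries, and has a nonnegative inverse. It is a nonsingular M-matrix and hence positive definite. Since $\mathbf 1^T\mathcal Q\mathbf 1=N(1-V)$, we get $V<1$ and
$$\frac1N\sum_v(G^2)_{vv}\ge\frac{\bar x^2}{1-V}\ge\frac{4U^4}{1-V}.\tag{17}$$

**Step 3: An inequality for one link.** Define
$$\psi(\ell)=\frac\ell2\sqrt{\frac{2-\ell}{1-\ell}},\qquad\chi(\ell)=\frac{\ell^2}{2-2\ell+\ell^2}.$$
The function $\psi$ has nonnegative Taylor coefficients, because it equals $\frac\ell{\sqrt2}\exp\big(\sum_{j\ge1}(1-2^{-j})\ell^j/(2j)\big)$. Differentiation shows that $\chi$ is convex on $[0,1]$.

For fixed $\ell$, both $\sqrt{P_e}$ and $2r_e/(1+r_e)$ are concave functions of $ss'\in[0,\ell^2/4]$, by (15). Comparing with the two endpoints gives, for every $b\ge0$,
$$\sqrt{P_e}+b\,\frac{2r_e}{1+r_e}\ge\min\{\ell,\ \psi(\ell)+b\chi(\ell)\}.\tag{18}$$
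Set
$$U_d=\tfrac d2\psi(\tfrac2d)=\sqrt{\frac{d-1}{2(d-2)}},\qquad V_d=\tfrac d2\chi(\tfrac2d)=\frac d{d^2-2d+2}.$$
Then $\Phi_d(1)=2U_d^2$ for $p=1$, and $\Phi_d(1)=4U_d^4/(1-V_d)$ for $p=2$.

Take $b=0$ for $p=1$, and $b=U_d/(4(1-V_d))$ for $p=2$. Let $t_d$ be the tangent line to $\psi+b\chi$ at $2/d$. By convexity, $t_d(0)\le0$. The value $t_d(1)$ decreases with $d$, since neither $b$ nor the point of tangency increases. Direct evaluation gives
$$t_5(1)=\tfrac98\sqrt{2/3}<1\quad(p=1),\qquad t_6(1)=\tfrac{129}{104}\sqrt{5/8}<1\quad(p=2).$$
So, for $d\ge5$ and $d\ge6$ respectively, $t_d$ lies below the right side of (18). Sum over the links, using (14) and $M\le dN/2$, to obtain
$$U+bV\ge U_d+bV_d-O(\varepsilon).\tag{19}$$
Appendix F proves (19) in the remaining case $p=1$, $d=4$.

For $p=1$, (16) and (19) give $\bar x\ge\Phi_d(1)-O(\varepsilon)$.

For $p=2$, put $y=(1-V)/(1-V_d)>0$. Then (19) gives
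$$U\ge U_d\,\frac{3+y}4-O(\varepsilon)\ge\big(1-O(\varepsilon)\big)U_d\,y^{1/4}.$$
The right side of (17) is thus at least $\Phi_d(1)-O(\varepsilon)$.

In both cases, let $N\to\infty$ and then $\varepsilon\to0$ in (13). ∎

## Appendix F: Single Integrators at Degree Four

Here the tangent line fails near $\ell=1$, and we use the integrality of degrees. Put
$$\alpha=2-\tfrac{\sqrt3}2,\qquad t(\ell)=1-\alpha(1-\ell),\qquad c=\psi'(\tfrac12)-\alpha=\tfrac2{\sqrt3}-\alpha.$$
Then $t(\frac12)=\psi(\frac12)$ and $0<c<0.02073$. Let $\pi(s)=(4s-1)(5s-1)$, and define
$$\Gamma(s)=\min\{\pi(s),\,s,\,\tfrac1{20}\}\quad(s\le\tfrac45),\qquad\Gamma(s)=0\quad(s>\tfrac45).$$

**Node inequality.** *If $s_i\ge0$ and $\sum s_i=1$, then $\sum\Gamma(s_i)\ge0$.*

A negative term requires $s_i\in(\frac15,\frac14)$ and is at least $-\frac1{80}$. There are at most four such terms. The claim follows if some $s_i>\frac45$, or if some term equals $\frac1{20}$.

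Otherwise, $j$ terms equal $\pi(s_i)$ and the rest equal $s_i$. If $j\ge5$, those $j$ shares have mean at most $\frac15$, and convexity of $\pi$ gives the claim. If $j\le4$, the bound $\pi(s)\ge s-\frac14$ gives $\sum\Gamma(s_i)\ge1-j/4\ge0$.

**Link inequality.** *For every link, $\sqrt{P_e}-t(\ell)\ge c\,(\Gamma(s)+\Gamma(s'))$.*

*Case $\ell\le15/28$.* Concavity in $ss'$ gives
$$\sqrt{P_e}\ge\psi(\ell)+\frac{\ell-\psi(\ell)}{\ell^2}(s-s')^2.$$
The coefficient of $(s-s')^2$ decreases on this range and exceeds $0.209>10c$ at $\ell=15/28$.

The second divided difference $\psi[\frac12,\frac12,\ell]$ increases with $\ell$, since $\psi$ has nonnegative Taylor coefficients. At $\ell=0$ it equals $1/\sqrt3>10c$. Hence
$$\sqrt{P_e}-t(\ell)\ge c\big[(\ell-\tfrac12)+10(\ell-\tfrac12)^2+10(s-s')^2\big]=c\,\big(\pi(s)+\pi(s')\big).$$

*Case $15/28\le\ell\le0.98$.* The function $\psi-t$ increases on this range and exceeds $0.00217$ at $15/28$. Also, $\ell-t(\ell)=(\alpha-1)(1-\ell)>0.0026$. By (18), $\sqrt{P_e}-t(\ell)>c/10$, which suffices.

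*Case $\ell>0.98$.* Assume $s\ge s'$. By (15), $P_e\ge\ell^2+47ss'\ge(\ell+s')^2$, so $\sqrt{P_e}-t(\ell)\ge s'$. Either $\Gamma(s)=0$ or $s'\ge0.18$. In both cases $\Gamma(s)+\Gamma(s')\le2s'$, which suffices.

**Conclusion.** Apply the node inequality to the shares at $v$ together with the remainder $\varepsilon x_v$. Since $\Gamma(s)\le s$, the shares at $v$ satisfy $\sum\Gamma\ge-\varepsilon x_v$. Sum the link inequality, using (14) and $M\le2N$, to get
$$U\ge\alpha-2(\alpha-1)-O(\varepsilon)=\tfrac{\sqrt3}2-O(\varepsilon)=U_4-O(\varepsilon).$$
This is (19). ∎
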